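# Two Sharp Thresholds for the Height of Close Centroid-Linkage Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattanzi, Lavastida, Lu and Moseley parallelize centroid linkage by allowing merges that are $\alpha=O(\log^2 n)$ times longer than the shortest one available. We study how far $\alpha$ can be lowered on $n$ points of polynomial aspect ratio in arbitrary dimension. If each merge is compared with the current minimum distance, the worst-case height of the best Euclidean tree is linear exactly when $\alpha\le 2$. For every fixed $\alpha>2$ it is $O(n^{0.97})$. If the minimum distance is measured only at the start of each phase, the threshold in $\ell_p$, $1\le p\le2$, is $2^{1/p}$. Below it linear height can be forced, and above it $O(\log^3 n)$ maximal matchings suffice. We also show that the practical algorithm of Lattanzi et al., run with exact neighbor search, needs $\Omega(n/\alpha^2)$ rounds in the worst case, however it chooses its matchings. Finally, raising the minimum distance by a fixed factor can require a cluster whose diameter is $\Omega(\sqrt{\log\log n})$ times that distance.

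**Keywords:** Hierarchical Clustering, Centroid Linkage, Parallel Algorithms, Lower Bounds

## 1 Introduction

Centroid linkage builds a hierarchy by repeatedly joining the two clusters whose centroids are nearest. A merge moves a centroid and may bring it closer to a third cluster. The minimum distance can therefore fall as well as rise, which makes the method hard to run in parallel.

Lattanzi et al. [4] call an algorithm $\alpha$-close if each of its merges is at most $\alpha$ times longer than the best one. They ask for close algorithms with small $\alpha$ and polylogarithmic chains of dependencies, and they achieve $\alpha=O(\log^2 n)$. Their experiments use a simpler algorithm with constant $\alpha$, for which they have no bound on the number of rounds.

Later work treats other settings. Dhulipala et al. [3] obtain closeness $1+\epsilon$ in polylogarithmic depth for average linkage on graphs. Bateni et al. give a subquadratic sequential algorithm for close centroid linkage [1], and a $(1+\epsilon)$-close algorithm of polylogarithmic depth in constant dimension [2].

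The paper [2] is the closest to ours. It bounds the height of close trees in low dimension and proves CC-hardness in linear dimension. It also observes that points on a sphere around a heavy center make the exact tree tall. To our knowledge, the amount of slack needed to escape tall trees in high dimension has not been determined.

**Our Contribution:** Closeness is used in two ways in [4]. The formal definition compares each merge with the current minimum distance. The algorithms measure the minimum once and reuse it for many merges, which we call *weak* closeness. We find a sharp threshold for each notion. All results concern inputs of polynomial aspect ratio.

**The Threshold 2:** Some Euclidean inputs force every $2$-close tree to have height at least $\lfloor n/2\rfloor/3$ (Theorem 1). The constant is optimal: for every fixed $\alpha>2$, every Euclidean input has an $\alpha$-close tree of height $O(n^{0.97})$ (Theorem 3). The exponent does not depend on $\alpha$, so it jumps at $2$. This upper bound concerns height only, and it does not identify the least $\alpha$ that permits polylogarithmic height.

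**The Threshold $2^{1/p}$:** For weak closeness in $\ell_p$, $1\le p\le 2$, linear height can be forced for every fixed $\alpha<2^{1/p}$. For every fixed $\alpha>2^{1/p}$, $O(\log^3 n)$ maximal matchings suffice (Theorems 1 and 2). In Euclidean space, polylogarithmic chains are thus possible if and only if $\alpha>\sqrt2$.

**Limits of Two Natural Approaches:** The practical algorithm of [4], with exact neighbor search, can need $n/(4\alpha^2)-2$ rounds in dimension $O(\alpha^2)$ (Theorem 4). In addition, the minimum distance cannot always be raised by a fixed factor using clusters whose diameter is a constant multiple of that distance (Theorem 5).

## 2 Preliminaries

**Problem Input:** The input is a set of $n$ distinct points, in Euclidean space unless another norm is named. As in [4], the aspect ratio $\Delta$ (largest distance over smallest) is polynomial in $n$.

**Problem Output:** A *run* starts from singletons and performs $n-1$ merges. These form a binary tree, whose height is the *height* of the run. A merge depends on the merges that created its two clusters, so the height is a lower bound on the longest chain of dependencies.

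**Notation:** A cluster $A$ has *weight* $|A|$ and centroid $\mu(A)$. We write $d(A,B)=\|\mu(A)-\mu(B)\|$ and call this the *length* of the merge of $A$ and $B$. A family of clusters is *$s$-separated* if its pairwise distances are at least $s$.

**Geometry of a Merge:** In any norm,
$$d(A,A\cup B)=\frac{|B|}{|A|+|B|}\,d(A,B). \tag{1}$$
In Euclidean space, the point $m=(1-t)a+tb$ satisfies
$$\|m-z\|^2=(1-t)\|a-z\|^2+t\|b-z\|^2-t(1-t)\|a-b\|^2 .$$
Hence, for every point $z$,
$$\|\mu(A\cup B)-z\|^2\ \ge\ \min_{X\in\{A,B\}}\|\mu(X)-z\|^2-\tfrac14 d(A,B)^2. \tag{2}$$

We also use a classical packing bound, which in the Euclidean case goes back to Rankin [7].

**Lemma 1.** *Let $1\le p\le2$ and $\eta>0$. In $\ell_p$, a ball of radius $R$ contains at most $1+1/\eta$ points with pairwise distances at least $2^{1/p}(1+\eta)R$.*

*Proof.* By Schoenberg [8], there is a map $\phi$ into Hilbert space with $\|\phi(x)-\phi(y)\|^2=\|x-y\|_p^p$. Let $y_1,\dots,y_q$ be the images of the points and $y_0$ the image of the center. Then $\sum_{i,j\ge1}\|y_i-y_j\|^2\le 2q\sum_i\|y_i-y_0\|^2$. This gives $(q-1)(1+\eta)^p\le q$, so $q\le1+1/\eta$. ∎

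## 3 Two Notions of Closeness

**Definition 1 ($\alpha$-close run).** *A run is $\alpha$-close if each merge has length at most $\alpha\delta$, where $\delta$ is the minimum distance between clusters just before that merge.*

**Definition 2 (Weakly $\alpha$-close run).** *A run is weakly $\alpha$-close if it can be cut into consecutive phases so that each merge has length at most $\alpha\delta$, where $\delta$ is the minimum distance at the start of its phase.*

Definition 1 is the formal definition in [4], and it is the one used in [1, 2]. Algorithms 5 and 6 of [4] satisfy Definition 2. As we read them, the two invariants sketched there for the $O(\log^2n)$ bound also have this form: merges have length at most $\alpha\delta$, and the phase ends with minimum distance at least $(1+\epsilon)\delta$.

**Problem 1** *Under each definition, for which $\alpha$ can an input force every run to have linear height?*

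## 4 The Thresholds

### 4.1 Inputs That Force Linear Height

Our instance is a version of the heavy-center example of [2]. The new point is that it resists slack all the way up to $2$. One pair of outer points may be merged, but its midpoint is then so near the center that no second pair may be formed.

**Theorem 1.** *(a) For every $n\ge4$ there is a Euclidean input of aspect ratio $O(n)$ on which every $2$-close run has height at least $\lfloor n/2\rfloor/3$, and every weakly $\sqrt2$-close run has height at least $\lfloor n/2\rfloor$.*

*(b) For fixed $1\le p\le 2$ and $1\le\alpha<2^{1/p}$, there are inputs in $\ell_p$ of aspect ratio $O(n)$ on which every weakly $\alpha$-close run has height $\Omega(n)$.*

*Proof.* (a) Let $m=\lfloor n/2\rfloor$ and $h=n-m$. The *outer points* are $v_i=e_i-\frac1m\mathbf 1\in\mathbb R^m$. They satisfy
$$\Big\|\sum_i c_iv_i\Big\|^2=\sum_i c_i^2-\frac1m\Big(\sum_i c_i\Big)^2 .$$
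The *core* consists of $h$ equally spaced points on a segment of length $1/5$. The segment is centered at the origin and lies along an extra axis.

Until the core is a single cluster, the minimum distance is at most $1/5$, while every distance involving an outer point is at least $1/\sqrt2$. So both kinds of run begin by merging the entire core.

From then on, let $C$ be the cluster containing the core, and call the other clusters *outer*. Two outer clusters of weights $k$ and $l$ are at squared distance $1/k+1/l$. If $C$ contains $s$ outer points and $A$ is an outer cluster of weight $k$, then
$$d(A,C)^2=\frac1k+\frac{s-h^2/m}{(h+s)^2}<\frac1k, \tag{3}$$
because $s<m\le h$.

In a weakly $\sqrt2$-close run, (3) shows that every merge is shorter than $\sqrt2$. No two outer points are ever merged with each other, so they join $C$ one at a time.

In a $2$-close run, we claim that at any time at most one outer cluster is not a singleton, and that its weight is at most $3$. Suppose such a cluster $A$ exists, with weight $k\in\{2,3\}$. By (3), the next merge has squared length less than $4/k\le2$, so it does not join two singletons. If $k=3$, its squared length is less than $4/3$, so it does not join $A$ to a singleton either. The claim follows by induction. Hence $C$ takes part in at least $m/3$ merges.

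(b) Choose $\eta>0$ with $(1+\eta)\alpha<2^{1/p}$. Use the outer points $e_1,\dots,e_m$ and a core of $h\ge m/\eta$ points, with $m=\Omega(n)$. The core is again merged first. Afterwards $\|\mu(C)\|_p\le\eta$, so the minimum distance never exceeds $1+\eta$. The outer points are $2^{1/p}$ apart, and so they join $C$ one at a time. ∎

The inequalities that exclude merges are strict. The theorem therefore survives a small perturbation making all distances distinct, as is assumed in [4].

Strictly below the Euclidean thresholds, dimension $O(\log n)$ is enough for linear height. Take as outer points unit vectors with pairwise inner products in $[-\eta,\eta]$. Normalized random sign vectors provide these in dimension $O(\eta^{-2}\log m)$. With $h\ge m/\eta$, the distance estimates in (a) hold up to $O(\eta)$, which suffices for a small constant $\eta$.

### 4.2 Weak Closeness Above $2^{1/p}$

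**Theorem 2.** *Fix $1\le p\le2$ and $\alpha>2^{1/p}$. On every input in $\ell_p$ of polynomial aspect ratio, repeating Algorithm 1 gives a weakly $\alpha$-close run that consists of $O(\log^3n)$ maximal matchings.*

Maximal matchings can be found in polylogarithmic depth [5]. The algorithm therefore has polylogarithmic depth and polynomial work, counting distance evaluations as basic operations. We do not claim near-linear memory.

Choose $\eta\in(0,1)$ with $2^{1/p}(1+\eta)^3\le\alpha$. A cluster has *class* $i$ if its weight lies in $[2^i,2^{i+1})$. The idea is to spend the slack only on merges within a class. Each class then becomes so sparse that a heavier cluster has few of its members nearby.

```
1  Phase()
2  δ ← current minimum distance;  r ← (1+η)δ
3  for i = 0, 1, ..., ⌊log₂ n⌋ do
4      while a class-i cluster is within r of a cluster of lower class do
5          merge a maximal matching of such pairs
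6      merge a maximal matching of the class-i pairs within distance αδ
```
**Algorithm 1:** One Weakly Close Phase

**Lemma 2.** *A phase ends with all distances larger than $r$, and it uses $O(\eta^{-2}\log^2n)$ matchings.*

*Proof.* Line 6 creates only clusters of class above $i$. So after iteration $i$, the class-$i$ clusters are more than $\alpha\delta$ from each other and more than $r$ from all clusters of lower class. Later iterations create no cluster of class at most $i$. This proves the first claim.

For the second claim, follow a cluster $A$ through the while loop for as long as it stays in class $i$. Call the lower-class clusters within $r$ of it its *neighbors*. Divide its history into $\lceil1/\eta\rceil$ periods, in each of which its weight varies by at most $\eta2^i$.

By (1), during a period its centroid stays within $\eta r$ of its first position. All its neighbors in that period therefore lie in one ball of radius $(1+\eta)^2\delta$. Lower-class clusters do not move, and by Lemma 1 this ball holds at most $1+1/\eta$ of each lower class. Thus $A$ has $O(\eta^{-2}\log n)$ neighbors over its whole history.

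If $A$ has a neighbor, a maximal matching removes at least one of its neighbors. If it has none, it does not move and never acquires one. So the while loop ends after $O(\eta^{-2}\log n)$ matchings. ∎

Every merge of a phase has length at most $\alpha\delta$. Centroids stay in the convex hull of the input, so Lemma 2 limits the number of phases to $O(1+\eta^{-1}\log\Delta)$. Theorem 2 follows.

### 4.3 Closeness Above 2

Under Definition 1, a single near collision between centroids blocks all longer merges, so Algorithm 1 no longer applies. This subsection shows that the constant $2$ in Theorem 1 is nevertheless optimal.

**Theorem 3.** *Fix $\alpha>2$. Every Euclidean input of polynomial aspect ratio has an $\alpha$-close run of height $O(n^{28/29}\log n)=O(n^{0.97})$. The hidden constant does not depend on the dimension.*

Let $\lambda=2^{1/4}$ and $\tau=1/15$, so that $1/\lambda-2\tau>1/\sqrt2$. Since $\alpha>2$, we can choose $\eta\in(0,1)$ such that $\beta=1/\alpha+2\eta$ satisfies
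$$(1+\eta)^4\left(2\beta^2+\tfrac12\right)\le1. \tag{4}$$
This implies $\beta<1/2$ and $2\beta(1+\eta)\le1$.

Let $K$ be the least power of $1+\tau$ that is at least $n^{1/29}$. A cluster is *big* if its weight is at least $K$, and *small* otherwise. An *absorption* is a merge of a big cluster with a small one. The other merges add only $O(K+n/K)$ to the height, so our task is to limit absorptions.

We do this by merging small clusters in batches. A batch is *chosen* from shortest to longest, which prevents its new centroids from crowding around any point. It is *executed* from longest to shortest, which keeps every merge legal while the minimum distance falls. Recursive calls then restore the separation, and they create only heavier clusters.

```
Clean(ρ):  while some pair with a big member is at distance < ρ do
               merge the closest such pair
Try(A,B):  Clean(d(A,B)/α);  if A and B both still exist, merge them

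Separate(r, W)
 1  if W ≥ K then return
 2  W' ← (1+τ)W;  call a cluster light if its weight is < W'
 3  while there are A, B with d(A,B) < r and |A|+|B| < W' do Try(A,B)
 4  Clean((1/α + η)r)
 5  plan pairs: repeatedly pick the closest two light clusters not yet
        picked, as long as their distance is < r
 6  for each planned pair (A,B), in reverse order of picking, do
        if A and B both still exist then Try(A,B)
 7  for i = 5, 4, 3, 2 do Separate(r/λ^i, W')
 8  loop
 9      Clean(r/α)
10      if no two light clusters are closer than r then exit the loop
11      merge two light clusters that are closer than r
12      while two small clusters are closer than r/√2 do
            Try(the closest two small clusters)
13  Separate(r/λ, W');  Separate(r, W')
```
**Algorithm 2:** Separating the Small Clusters

The parameter $W$ is always a power of $1+\tau$. Hence $W'\le K$ in line 2, and light clusters are small.

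We use three facts about the subroutines.

- Clean never creates a small cluster.
- If the small clusters are $\rho$-separated, then Clean$(\rho)$ merges only globally closest pairs.
- Consequently, if the small clusters are $d(A,B)/2$-separated, then all merges of Try$(A,B)$ are $\alpha$-close.

Call a member of a planned pair an *orphan* if it survives line 6 because its partner was absorbed during that line.

**Lemma 3.** *Suppose the small clusters are $r/\lambda$-separated and the clusters of weight less than $W$ are $r$-separated. Then* Separate$(r,W)$ *makes only $\alpha$-close merges, creates no cluster of weight less than $W$, and leaves the small clusters $r$-separated. Each execution of line 11 consumes an orphan.*

*Proof.* We use downward induction on $W$. The case $W\ge K$ is immediate.

*Lines 3–4.* Each pair in line 3 has a member of weight at least $W$, by the hypothesis. It has only one, since $W'<2W$. So each small cluster is either unchanged, or has grown from an initial cluster of weight at least $W$ by gaining weight less than $\tau W$. In both cases, call the initial cluster its *representative*.

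By (1), a cluster is within $\tau r$ of its representative. Disjoint clusters have different representatives. Hence any two disjoint small clusters that occur in these lines, even at different times, are at distance at least
$$r/\lambda-2\tau r>r/\sqrt2. \tag{5}$$
The merges of lines 3 and 4 are therefore $\alpha$-close. After line 3, any two light clusters closer than $r$ have a union that is not light.

*Lines 5–6.* The planned pairs have lengths in $[r/\sqrt2,r)$. The greedy choice gives the following property.

> (G) If two planned pairs have lengths $d\ge d'$, then each member of one is at distance at least $d'$ from each member of the other.

Call the union of a planned pair a *product*. By (2) and (5), the squared distance from a product to an existing small cluster that is not a product is at least $r^2/2-r^2/4=r^2/4$.

For two products of lengths $d\ge d'$, apply (2) twice and use (G). Since $d^2\le2d'^2$, their squared distance is at least
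$$d'^2-\frac{d^2}4-\frac{d'^2}4\ \ge\ \frac{d'^2}4 .$$

When a pair of length $d''$ is tried, all existing products have length at least $d''$. The small clusters are thus $d''/2$-separated, and the merges are $\alpha$-close.

After line 6 the small clusters are separated by $r/(2\sqrt2)=r/\lambda^6$. No product is light, so the light clusters are still separated by $r/\sqrt2=r/\lambda^2$. The light clusters that were not picked are $r$-separated. Hence every pair of light clusters closer than $r$ contains an orphan.

*Line 7.* The induction hypothesis applies to each of the four calls in turn. They create no light cluster and leave the small clusters $r/\sqrt2$-separated.

*Lines 8–12.* Each iteration starts with the small clusters $r/\sqrt2$-separated. After line 9 all distances are at least $r/\alpha$, so line 11 is $\alpha$-close. It consumes an orphan and creates a cluster that is not light.

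Every pair in line 12 involves the cluster containing this new union, since the other small clusters are still $r/\sqrt2$-separated. So no light cluster is created. The pair is closest among the small clusters, so Try makes only $\alpha$-close merges.

*Line 13.* The light clusters are now $r$-separated and the small ones are $r/\lambda^2$-separated. The induction hypothesis applies to both calls, which completes the proof. ∎

The full run is as follows. Let $\delta_0$ be the minimum input distance. Call Separate$(\lambda^j\delta_0,1)$ for $j=1,2,\dots$ until at most one small cluster remains. By Lemma 3 this takes $O(1+\log\Delta)$ calls. At most $n/K+1$ clusters are then left, and we finish with exact centroid linkage. This last stage adds at most $n/K$ to the height, and we ignore it below.

To count absorptions we cut time in two ways. The second uses the fact that a cluster moves little until its weight grows, an idea taken from the height analysis in [2].

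- A *block* is either lines 3–6 of one call, or one iteration of lines 9–12. Blocks are disjoint in time and contain all absorptions.
- A *segment* follows one big cluster through consecutive absorptions. It ends when that cluster merges with another big cluster, or as soon as the weight absorbed in the segment exceeds $\eta K$. A new segment begins at that moment. A segment also begins whenever two small clusters form a big one.

Each point is absorbed at most once, so there are at most $2n/K+n/(\eta K)=O(n/K)$ segments in total.

**Lemma 4.** *A segment makes $O(\eta^{-2})$ absorptions within any one block.*

*Proof.* Let $r$ be the parameter of the block, and let $z$ be the centroid of the big cluster just before the first of these absorptions. Every absorption in the block has length less than $(1/\alpha+\eta)r<r/2$. By (1), the centroid is within $\eta r/2$ of $z$ just before each of them.

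First set aside the products of line 6, and the at most one absorbed cluster that contains the union made in line 11. The remaining absorbed clusters are $r/\sqrt2$-separated, by (5) or by the separation at the start of the iteration. They lie within $\beta r$ of $z$. Since $2\beta(1+\eta)\le1$, Lemma 1 bounds their number by $1+1/\eta$.

Now consider an absorbed product of length $d$. It is absorbed while a pair of length at most $d$ is tried, so it lies within $d/\alpha+\eta r/2\le\beta d$ of $z$. By (2), one member of its pair lies within $d\sqrt{\beta^2+1/4}$ of $z$. Select that member.

Cover $[r/\sqrt2,r)$ by $O(1/\eta)$ intervals of the form $[s,(1+\eta)s)$. For the products whose lengths lie in one interval, the selected members are $s$-separated by (G). They lie in a ball of radius $R=(1+\eta)s\sqrt{\beta^2+1/4}$. Inequality (4) says that $s\ge\sqrt2(1+\eta)R$, so Lemma 1 allows at most $1+1/\eta$ of them. ∎

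**Lemma 5.** *The run has $O(K^{28}\log n+n/K)$ blocks.*

*Proof.* Each call with $W<K$ makes six recursive calls, with $W$ multiplied by $1+\tau$. Since $(16/15)^{28}>6$, there are $O(K^{28}\log n)$ calls in total. A call has two blocks, plus one for each execution of line 11. By Lemma 3, it remains to show that there are $O(n/K)$ orphans.

An orphan arises when a light cluster $X$ is absorbed in line 6, at distance less than $r/\alpha$. At the end of line 4, every big cluster was at least $(1/\alpha+\eta)r$ from $X$. If the absorbing segment had already begun by then, its centroid would since have moved by at most $\eta r/2$, a contradiction. So the segment began during this execution of line 6.

Each segment therefore makes orphans in at most one block. By Lemma 4 it makes $O(1)$ of them. ∎

*Proof of Theorem 3.* The run is $\alpha$-close by Lemma 3. Follow a path from a leaf to the root. It has $O(K)$ merges while its cluster is small, and at most $n/K$ merges of two big clusters.

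Its other merges are absorptions, which belong to segments that are disjoint in time. Blocks are also disjoint in time. So the number of pairs formed by one of these segments and a block that meets it is at most the number of segments plus the number of blocks. By Lemmas 4 and 5, the height is
$$O\big(K+K^{28}\log n+n/K\big)=O(n^{28/29}\log n).\qquad∎$$

## 5 Worst-Case Inputs for Two Natural Approaches

### 5.1 Merging a Maximal Matching in Every Round

In each round, the *matching algorithm* computes the minimum distance $\delta$ and merges a maximal matching of the pairs within distance $\alpha\delta$. This is Algorithm 6 of [4] when hashing misses no such pair. The experiments in [4] suggest a logarithmic number of rounds. In the worst case the number is linear for every constant $\alpha>1$.

**Theorem 4.** *For every $\alpha>1$ and every $n$, there is a Euclidean input of dimension $O(\alpha^2)$ and aspect ratio $O(\alpha n)$ on which the matching algorithm takes at least $n/(4\alpha^2)-2$ rounds, for every choice of maximal matchings.*

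The input is a pipeline of distant groups. In each round, the group that is about to finish holds $\delta$ so low that exactly one new group can start.

*Proof.* Choose the integer $k\ge1$ for which $b=2^{(k-1)/2}/\alpha$ lies in $[1/\sqrt2,1)$. Put $q=2^k<2\alpha^2$ and $M=\lfloor n/(2q)\rfloor-1$. We may assume $M\ge1$. Choose $\gamma>1$ so close to $1$ that
$$\gamma<\alpha,\qquad b\gamma^k<1,\qquad \gamma^{M+k}\le2,$$
and put $\kappa=\gamma^{k+1/2}$.

For $1\le i\le M$, group $i$ consists of the $2q$ points
$$\gamma^i\Big(\frac{b\kappa}{\sqrt2}\,e_l\pm\frac12f_l\Big),\qquad l=1,\dots,q,$$
where the $e_l$ and $f_l$ are orthonormal. The two *twins* with the same $l$ are at distance $\gamma^i$. Every other distance in the group equals
$$\gamma^i\sqrt{b^2\kappa^2+1/2}\ \ge\ \gamma^i\sqrt\kappa\ \ge\ \gamma^{i+3/4}.$$

For $1\le j\le k$, say that group $i$ has *age* $j$ if it consists of $2^{k+1-j}$ clusters of equal weight that form a regular simplex of side
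$$\sigma(i,j)=\gamma^{i+k+1/2}\,2^{(k-j)/2}/\alpha .$$
Merging all twins gives age $1$. Merging any perfect matching of a regular simplex divides its side by $\sqrt2$. This turns age $j<k$ into age $j+1$, and it turns age $k$ into a single cluster.

To start the pipeline, add groups $i=1-k,\dots,0$, where group $i$ consists of single points and has age $1-i$. These use fewer than $2q$ points. Make each leftover point a group by itself. Place the groups at spacing $10$ along an extra axis.

We claim that the following holds at the start of each round $t\le M$:

- group $t-j$ has age $j$, for $j=1,\dots,k$;
- all earlier groups are single clusters;
- the groups from $t$ onward are untouched.

This holds for $t=1$. If it holds for $t$, then $\delta=\sigma(t-k,k)=\gamma^{t+1/2}/\alpha$. The threshold is therefore $\alpha\delta=\gamma^{t+1/2}\le2$, and no pair from different groups is eligible.

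In group $t$ exactly the twins are eligible, and in later groups no pair is. For $1\le j\le k$,
$$\sigma(t-j,j)\le\sigma(t-1,1)=b\gamma^{k-1}\gamma^{t+1/2}<\alpha\delta .$$
So all pairs in group $t-j$ are eligible, and every maximal matching is perfect on that group. This proves the claim for $t+1$. The algorithm thus takes at least $M\ge n/(4\alpha^2)-2$ rounds. ∎

All comparisons with the threshold are strict, so this example also survives a small perturbation. For the default value $\alpha=4$ of [4], it gives at least $n/32-2$ rounds in $\mathbb R^{33}$.

### 5.2 Raising the Minimum Distance with Narrow Clusters

A phase of Algorithm 1 makes only short merges, but a long sequence of them can build a wide cluster. One might hope to raise the minimum distance in a single step, by merging groups of diameter $O(\delta)$. This is impossible, however the groups are chosen.

**Theorem 5.** *Fix $\epsilon\in(0,1]$. For infinitely many $n$ there is a Euclidean set of $n$ points, with minimum distance $1$ and diameter $O(\sqrt{\log\log n})$, such that every partition with $(1+\epsilon)$-separated centroids has a part of diameter $\Omega(\sqrt{\log\log n})$.*

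*Proof.* Let $H=\lceil2/\epsilon\rceil$ and $L\ge2$. Set $M_L=16H^2$ and $M_j=M_{j+1}^{8H}$ for $j<L$, and let $n=M_1$. Then $L=\Theta(\log\log n)$.

Take a forest with $M_j$ nodes on level $j$, in which nodes on the same level have equally many children. The leaves are on level $1$, and a node on level $j$ has $w_j=n/M_j$ leaves in its subtree. Give each node its own coordinate.

Represent a leaf by $1/\sqrt2$ times the indicator vector of its $L$ ancestors, including itself. The squared distance between two leaves is the number of levels on which their ancestors differ. The minimum distance is thus $1$, and leaves of different trees are at distance $\sqrt L$.

The centroid of a part $A$ is $(p_1,\dots,p_L)/\sqrt2$, where $p_i$ is the distribution of the level-$i$ ancestor of a random leaf of $A$. Note that $\|p_i\|^2\le\min(1,w_i/|A|)$.

Say that $A$ has *type* $j$ if $Hw_{j-1}<|A|\le Hw_j$, where $w_0=0$. For such a part,
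$$\sum_{i<j}\|p_i\|^2\le\frac{2w_{j-1}}{|A|}\le\frac2H .$$

We summarize the higher levels by Maurey's sampling argument [6]. The empirical distribution of $s$ independent samples from $p$ has expected squared distance at most $1/s$ from $p$. So for each $1\le i\le L-j$ we can fix a list of $H2^i$ nodes whose empirical distribution is within squared distance $1/(H2^i)$ of $p_{j+i}$. Call these lists the *signature* of $A$. The number of signatures of type $j$ is at most
$$\prod_{i=1}^{L-j}M_{j+i}^{H2^i}\ \le\ M_j^{H\sum_{i\ge1}(4H)^{-i}}\ \le\ \sqrt{M_j}.$$

Suppose two parts of type $j$ have the same signature. For nonnegative vectors, $\|p-p'\|^2\le\|p\|^2+\|p'\|^2$. We use this on the levels up to $j$, and the triangle inequality on the levels above $j$. The squared distance between the two centroids is then at most
$$\frac12\Big(\frac4H+2+\sum_{i\ge1}\frac4{H2^i}\Big)=1+\frac4H<(1+\epsilon)^2 .$$

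A $(1+\epsilon)$-separated partition therefore has at most $\sqrt{M_j}$ parts of type $j$. The parts of all $L$ types together cover at most
$$\sum_j\sqrt{M_j}\,Hw_j=Hn\sum_jM_j^{-1/2}\le n/2$$
points. So some part has more than $Hw_L$ points. It meets two trees, and its diameter is $\sqrt L$. ∎

Consider a phase made of $s$ stages, each of which merges disjoint groups of clusters whose centroids are pairwise within $\alpha\delta$. Starting from singletons, it produces clusters of diameter at most $2s\alpha\delta$. If it always raises the minimum distance by a factor $1+\epsilon$, then Theorem 5 gives $s\alpha=\Omega(\sqrt{\log\log n})$.

In the other direction, (1) shows that during one phase of Algorithm 1 the centroid of the cluster containing any given point moves by at most $\alpha\delta\ln n$. So diameter $O(\log n)$ always suffices in the setting of Theorem 5.

## 6 Conclusion and Future Work

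In Euclidean space, the closeness $O(\log^2n)$ of [4] cannot be lowered to $2$ without linear chains of dependencies, and $2$ is exactly where linear height stops being forced. Under weak closeness, polylogarithmic chains are possible for every fixed $\alpha>\sqrt2$ and for no $\alpha\le\sqrt2$.

Our results leave two gaps. We do not know whether every $\alpha>2$ permits polylogarithmic height under Definition 1. We also do not know where, between $\sqrt{\log\log n}$ and $\log n$, the right diameter in Theorem 5 lies.
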